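# Zero Constraint Violations Require Policy Switches: Sharp Trade-offs for Concave Utility Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study ergodic concave utility reinforcement learning in which the realized average costs must satisfy a convex constraint at each large time $T$, with failure probability $T^{-p+o(1)}$. We ask how the best regret depends on the number of epochs. On each nondegenerate instance with unavoidable cost noise, $J=o(T)$ epochs between times $T$ and $2T$ force expected cumulative regret $\Omega(\sqrt{T/J})$, even if the model is known. A learner attains this rate for $J\asymp T^{1-\alpha}$ and every $\alpha\in(0,1)$, without knowing the horizon, mixing time or Slater constant.

For prescribed epoch lengths $t^\alpha$, we find the exact optimal constant in front of $\sqrt{2pT^\alpha\log T}$. For $\alpha>2/3$, it is the Lagrange multiplier times the asymptotic standard deviation of the cost under the optimal policy. For $\alpha\le 2/3$, that deviation is replaced by its convex envelope, and converging to the optimal policy can be suboptimal by an arbitrarily large factor.

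## 1 Introduction

A scheduler that maximizes fairness under a service level agreement is audited on the service it actually delivered, often at a time it does not know in advance. Agarwal, Bai and Aggarwal (2022) model this with a concave utility and a convex constraint on time averages along one trajectory. Their algorithm, UC-CURL, plays one stationary policy per epoch and tightens the constraint by an amount proportional to $\sqrt{\log t/t}$. They state a cumulative regret of $\tilde O(\sqrt T)$, with zero violation with probability $1-T^{-5/4}$.

They consider two epoch rules, which give $O(\log T)$ and $O(\sqrt T)$ epochs. The second worsens their bound but improves their experiments. This suggests a question: *what is the best regret compatible with zero violation and a given number of epochs?*

Without constraints, $O(\log T)$ epochs already give logarithmic instance-dependent regret (Jaksch et al., 2010). A constraint on realized costs changes this. A stationary policy cannot react to cost fluctuations, so the agent must hold unused budget in reserve, and unused budget is lost utility.

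We make three contributions. First, we prove a lower bound for arbitrary adaptive epochs. With logarithmically many epochs, $\sqrt T$ regret is unavoidable on a fixed instance even when there is nothing to learn. Second, we match the bound with an unknown model. For example, $O(\sqrt T)$ epochs give regret $O(T^{1/4})$. Finally, we determine the exact constant for prescribed epochs and show that it changes at epoch length $T^{2/3}$.

Our results are asymptotic, concern expected regret, and assume a smooth nondegenerate instance. They do not improve worst-case rates.

## 2 Related Works

**Constrained and concave utility RL:** Cheung (2019) and Brantley et al. (2020) obtain square-root regret for concave utilities. For linear average-reward problems, Chen et al. (2022) obtain $\tilde O(\sqrt T)$ regret with bounded violation under ergodicity. Yu et al. (2026) obtain $\tilde O(\sqrt T)$ regret and violation in weakly communicating models. Jiang and Ye (2024) prove instance-dependent sample bounds by re-solving linear programs. For bandits, Kumar and Kleinberg (2022) and Elumar et al. (2025) obtain logarithmic regret under anytime constraints by reacting to the budget at every step.

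**Limited updates:** With a known horizon and a terminal budget, $O(\log\log T)$ re-solves give constant regret in resource allocation (Bumpensanti and Wang, 2020; Li et al., 2024). Simchi-Levi et al. (2019) give minimax rates under a terminal budget and limited action switches. Our lower bounds arise because the constraint is checked at all large times.

**Inventory and queueing control:** Several ingredients are classical. Safety stock proportional to the square root of the review period is standard (Hadley and Whitin, 1963). Control bands and their diffusive switching rate appear in Miller and Orr (1966); see also Ormeci Matoglu and Vande Vate (2011). We also borrow cost steering (Ma and Makowski, 1988), discrete-review tracking (Maglaras, 2000; Ata and Kumar, 2005), and tracking of estimated proportions with forced exploration (Garivier and Kaufmann, 2016). To our knowledge, the matching bounds for MDPs, the envelope constant and the transition at $2/3$ are new.

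| Work | Setup | Updates | Cumulative regret | Realized violation |
|---|---|---|---|---|
| Elumar et al. | Bandit | Every step | $O(\log T)$* | 0 |
| Yu et al. | Linear objective | Every step | $\tilde O(\sqrt T)$ | $\tilde O(\sqrt T)$ |
| UC-CURL | Concave | $O(\log T)$ | $\tilde O(\sqrt T)$ | 0 w.h.p. |
| Theorem 5.4 | Concave | $O(T^{1-\alpha})$, adaptive | $\Theta(T^{\alpha/2})$* | 0 w.h.p. |
| Theorem 5.5 | Concave | $\Theta(T^{1-\alpha})$, prescribed | Exact constant $\times\sqrt{T^\alpha\log T}$* | 0 w.h.p. |

*Table 1: Starred bounds are instance-dependent.*

## 3 Problem Formulation

The MDP has $S$ states, $A$ actions and an unknown kernel $P$. The rewards $\mathbf r(s,a)\in[0,1]^{d'}$, costs $\mathbf c(s,a)\in[0,1]^d$, concave utility $f$ and convex constraint $g$ are known.

**Assumption 3.1.** The MDP is ergodic: every stationary policy induces an irreducible chain. The functions $f$ and $g$ are $C^2$ on neighborhoods of the unit cubes.

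For $x\in\mathbb R_+^{SA}$ with total mass $m>0$, set
$$F(x)=mf\Big(\tfrac1m\sum x(s,a)\mathbf r(s,a)\Big),\qquad G(x)=mg\Big(\tfrac1m\sum x(s,a)\mathbf c(s,a)\Big).$$
Both functions are Lipschitz and positively homogeneous, with $F$ concave and $G$ convex. Define the flow residual
$$(\partial_Px)(s')=\sum_ax(s',a)-\sum_{s,a}x(s,a)P(s'|s,a).$$
The occupancy measures $\mathcal X=\mathcal X(P)$ are the probability vectors with $\partial_Px=0$. Let $\rho[P',\epsilon]$ solve
$$\max\{F(x):x\in\mathcal X(P'),\ G(x)\le-\epsilon\},\tag{1}$$
and put $\rho^*=\rho[P,0]$. Let $I$ be the support of $\rho^*$, and define
$$\gamma=\nabla G(\rho^*),\qquad \Phi=\{x\in\mathcal X:\operatorname{supp}x\subseteq I\},\qquad \mathcal Z=\{x\in\Phi:\gamma\cdot x=0\}.$$

**Assumption 3.2 (nondegeneracy).** We have $G(\rho^*)=0$. For some $\mu>0$, the function $\Lambda(x)=(\mathbf 1\cdot x)F(\rho^*)-F(x)+\mu G(x)$ and its gradient $\theta=\nabla\Lambda(\rho^*)$ satisfy:

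- (a) $\theta\cdot x\ge0$ on $\mathcal X$, with equality exactly on $\Phi$.
- (b) $\gamma\cdot x$ is not identically zero on $\Phi$.
- (c) $\nabla^2\Lambda(\rho^*)$ is positive definite on $V=\{v\in\mathbb R^I:\partial_Pv=0,\ \mathbf 1\cdot v=\gamma\cdot v=0\}$.

These are strict complementarity, linear independence and second-order sufficiency, the usual conditions of sensitivity analysis (Fiacco, 1976). Homogeneity gives $\gamma\cdot\rho^*=0$, so $\rho^*$ lies in the relative interior of $\mathcal Z$.

**Remark 3.3.** Suppose $f$ and $g$ are affine, and the optimal policy is unique and randomized. Then Assumption 3.2 holds and $\mathcal Z=\{\rho^*\}$, since any failure would produce a second optimum.

Let $N_t$ count the state-action visits in the first $t$ steps. Under the stationary policy with occupancy $x$, put $\sigma^2(x)=\lim_k\operatorname{Var}(\gamma\cdot N_k)/k$. Define $\sigma_*=\sigma(\rho^*)$ and the convex envelope
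$$\underline\sigma=\min\Big\{\sum_jp_j\sigma(z_j):\ z_j\in\mathcal Z,\ p_j\ge0,\ \sum_jp_jz_j=\rho^*\Big\}.$$
Appendix A shows that $\sigma_*>0$ always. It also shows that $\underline\sigma>0$ if $\mathcal Z=\{\rho^*\}$ or if all transition probabilities are positive.

An algorithm plays one stationary randomized policy in epoch $e$, which covers steps $t_e+1,\dots,t_{e+1}$. Policies and decisions to end an epoch may depend on the whole past and on internal randomness. The **$\alpha$-schedule** prescribes $t_1=0$ and lengths $\ell_e=\max(1,\lceil t_e^\alpha\rceil)$.

The regret and the reserve are
$$\mathcal R(T)=\mathbb E[TF(\rho^*)-F(N_T)],\qquad B_T=-G(N_T).$$
Thus $\mathcal R(T)$ is $T$ times the expectation of the regret of Agarwal et al., and their zero-violation event is $\{B_T\ge0\}$. For $p>1$, an algorithm is **$p$-safe** if $\mathbb P(B_T<0)\le T^{-p+o(1)}$. Their guarantee has $p=5/4$.

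Let $J(T)$ be the expected number of epochs meeting steps $T+1,\dots,2T$, and put
$$\overline{\mathcal R}(T)=\max_{T\le t\le2T}\mathcal R(t),\qquad w(t)=\sqrt{2p\,t^\alpha\log t}.$$
We write $|\cdot|$ for the $\ell_1$ norm. Constants $c,C>0$ may depend on the instance and on the algorithm's fixed parameters.

## 4 Algorithm

The design uses an identity for the empirical kernel $\hat P_t$:
$$\partial_{\hat P_t}N_t=\mathbf e_{s_1}-\mathbf e_{s_{t+1}}.\tag{2}$$
The realized counts are therefore almost exactly a flow of the empirical model. The agent can steer them to a solution of the empirical program much more accurately than it can estimate $P$. This permits a tightening far below $t^{-1/2}$.

**Algorithm 1 (one epoch, starting at time $t$).** The inputs are a planned length $\ell$, a baseline occupancy $y$, a target reserve $b$ and an offset $\omega$.

1. Compute $\hat\rho=\rho[\hat P_t,b/t]$ and the deficit $Z=t\hat\rho+\omega-N_t$.
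2. Let $z$ equal $Z$ on the support of $y$ and zero elsewhere.
3. Take the largest $\lambda\in[0,1]$ such that $\lambda|z(s,a)|\le\ell y(s,a)/2$ for all $(s,a)$.
4. Play the policy proportional to $\ell y+\lambda z$, mixed with weight $t^{\alpha/4-1}$ of the uniform policy.

Two rules supply the inputs. At a planning time $t$, both compute $\bar\rho=\rho[\hat P_t,0]$ and $\hat\gamma=\nabla G(\bar\rho)$. They define $\hat\sigma$ as $\sigma$ with $(P,\gamma)$ replaced by $(\hat P_t,\hat\gamma)$.

**Triggered rule.** Plan at every epoch, and use $y=\bar\rho$, $\omega=0$ and $b=4\hat\sigma(\bar\rho)t^{\alpha/2}$.

- An epoch is *long* if it follows a short epoch with $\lambda=1$. It has $\ell=\lceil t^\alpha\rceil$ and ends early after any step with $|B-b|>b/2$.
- Every other epoch is *short*. It has $\ell=\max(1,\lceil t^{3\alpha/4}\rceil)$ and is always completed.

**Scheduled rule, with parameter $n$.** Follow the $\alpha$-schedule. Play uniformly for the first $U$ epochs, where $U$ is uniform on $\{1,\dots,n\}$. Divide later epochs into blocks, each consisting of $n$ runs of $n$ epochs. Plan at the start of each block, choosing $y^1,\dots,y^n\in\mathcal X(\hat P_t)$ to
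$$\text{minimize }\frac1n\sum_i\hat\sigma(y^i)\quad\text{subject to}\quad\frac1n\sum_iy^i=\bar\rho,\quad y^i\ge\frac{\bar\rho}n,\quad\hat\gamma\cdot y^i=\hat\gamma\cdot\bar\rho.\tag{3}$$
Assign these baselines to the runs in uniformly random order. Epoch $e$, with baseline $y_e$, uses
$$\omega_e=\ell_e\sum_{j<e\text{ in the block}}(y_j-\bar\rho),\qquad b_e=\kappa_ew(t_e).$$
Here $\kappa_e=\hat\sigma(y_e)$, except that for $n\ge2$ the last epoch of each run uses $\kappa_e=\max\hat\sigma$, taken over all policies.

If a pair is unvisited, $\hat P_t$ is not ergodic, or a program is infeasible, the agent plays uniformly for the affected epoch or block and sets $\lambda=0$. The triggered rule and the case $n=1$ solve two convex programs per epoch. For $n\ge2$, planning may be nonconvex.

## 5 Regret Analysis

Regret has three sources: unused reserve, suboptimal actions and curvature. Define the linearized reserve $Y_t=-\gamma\cdot N_t$ and the curvature term $Q(x)=\Lambda(x)-\theta\cdot x$.

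**Lemma 5.1.** There is a vector $\Delta$, zero on $I$ and positive elsewhere, such that every algorithm satisfies
$$\mathcal R(T)=\mu\,\mathbb EB_T+\mathbb E\Delta\cdot N_T+\mathbb EQ(N_T)+O(1).\tag{4}$$
Moreover, $0\le\mu(Y_t-B_t)\le Q(N_t)\le C|N_t-t\rho^*|^2/t$.

Safety prevents the first term of (4) from cancelling the others.

**Lemma 5.2.** For every $p$-safe algorithm there is a constant $C_0$ such that
$$\mu\,\mathbb E|Y_T|+\mathbb E\Delta\cdot N_T\le\mathcal R(T)+C_0,\qquad \mathbb E|N_T-T\rho^*|\le C\sqrt{T(\mathcal R(T)+C_0)}.$$

Both lemmas are proved in Appendix B. We next show that Algorithm 1 controls the reserve up to the noise of one epoch. For an epoch starting at $t$, let $x$ be the true occupancy of its policy, and put $\Xi_k=N_{t+k}-N_t-kx$.

**Lemma 5.3.** Run either rule, with $n\ge2$ allowed only if $\alpha\le2/3$. Fix $p>1$ and put $L=T^\alpha$. For large $T$, there is an event $\mathcal G$ of probability at least $1-T^{-p-2}$ on which the following hold. They apply to every epoch starting at $t\in[T/4,3T]$ and every time $t+k$ in it, with deterministic error bounds.

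1. The planning kernel is $P+o(1)$, and $\bar\rho=\rho^*+o(1)$. Also $\lambda=1$, $x=y+o(1)$, $\sigma(x)\ge c$ and $\hat\sigma(y)=\sigma(x)+o(1)$.
2. $\Delta\cdot N_{t+k}=o(\sqrt L)$. Further, $Q(N_{t+k})$ is $O(\sqrt L)$ for the scheduled rule with $n\ge2$, and $O(\log T)$ otherwise.
3. The reserve evolves as
$$Y_{t+k}=\Big(1-\frac k\ell\Big)Y_t+\frac k\ell\,b-\gamma\cdot\Xi_k+o(\sqrt L).\tag{5}$$

*Proof Sketch.* By (2), the deficit is nearly a flow, so one stationary policy can cancel it. Model error enters only through the $\ell$ planned steps and contributes $\tilde O(\ell/\sqrt t)=o(\sqrt L)$. The complete proof is in Appendix D. ∎

We can now state the main results. Both lower bounds allow the algorithm to know $P$.

**Theorem 5.4 (adaptive epochs).** Let Assumptions 3.1 and 3.2 hold.

(a) If $\underline\sigma>0$, there is $c_*>0$, depending only on the instance, such that every $p$-safe algorithm satisfies
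$$\liminf\ \overline{\mathcal R}(T)\sqrt{J(T)/T}\ \ge\ c_*$$
along any sequence of horizons with $J(T)/T\to0$. If $\mathcal Z=\{\rho^*\}$, one can take $c_*=\mu\sigma_*/50$.

(b) For every $\alpha\in(0,1)$, the triggered rule is $p$-safe for all $p>1$. For large $T$,
$$\mathcal R(T)\le(6+o(1))\mu\sigma_*T^{\alpha/2},\qquad J(T)\le3T^{1-\alpha},$$
and hence $\overline{\mathcal R}(T)\sqrt{J(T)/T}\le15\mu\sigma_*$.

In the setting of Remark 3.3, the two bounds match up to a universal factor.

Suppose an algorithm uses $O(\log T)$ epochs up to time $T$, as UC-CURL does. Then $\sum_{j\le m}J(2^j)=O(m)$, so $J$ is bounded along a subsequence. If the algorithm is $p$-safe and $\underline\sigma>0$, part (a) gives $\limsup\mathcal R(T)/\sqrt T>0$.

**Theorem 5.5 (prescribed epochs).** Under Assumptions 3.1 and 3.2, the infimum over $p$-safe algorithms on the $\alpha$-schedule is
$$\inf\ \limsup_{T\to\infty}\frac{\mathcal R(T)}{\sqrt{2p\,T^\alpha\log T}}=\begin{cases}\mu\,\underline\sigma,&0<\alpha\le2/3,\\ \mu\,\sigma_*,&2/3<\alpha<1.\end{cases}$$
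The scheduled rule approaches the first value as $n\to\infty$ and attains the second with $n=1$. For every $\alpha$, a $p$-safe algorithm on the schedule whose policies converge in probability to the optimal policy has limit superior at least $\mu\sigma_*$.

*Proof Sketch.* An epoch with occupancy $x$ needs reserve $\sigma(x)w$. Alternating among policies in $\mathcal Z$ lowers the mean of $\sigma$ to $\underline\sigma$. It also displaces the counts by order $\ell$, which costs $\ell^2/T$ through curvature. This cost is negligible against $w$ exactly when $\alpha\le2/3$. Appendices C and E prove both theorems in full. ∎

In particular, not knowing the model costs nothing in the leading constant.

## 6 Example

Take one state and three actions, with
$$\mathbf c=r_1=(0,\tfrac12,1),\quad r_2=(1,0,1),\quad f(z_1,z_2)=z_1-(z_2-q)^2,\quad g(z)=z-\tfrac12,$$
where $0<q<1$. Assumption 3.2 holds with $\mu=1$ and $\rho^*=(q/2,1-q,q/2)$.

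The set $\mathcal Z$ consists of the points $(u/2,1-u,u/2)$ with $u\in[0,1]$, at which $\sigma=\sqrt u/2$. Hence $\sigma_*=\sqrt q/2$ and $\underline\sigma=q/2$.

For $\alpha\le2/3$, converging to the unique optimal policy therefore loses a factor of at least $1/\sqrt q$. It is better to concentrate the two extreme actions in a fraction $q$ of the epochs and hold almost no reserve in the others.

## 7 Conclusion

Under a constraint on realized costs, the number of policy switches determines the instance-dependent regret rate. For prescribed epochs we also found the optimal constant. The exact constant for adaptive epochs remains open, as do degenerate instances and bounds on the time needed to reach the asymptotic regime.

## Appendix A: Consequences of the Assumptions

### A.1 A fixed policy

Kernels near $P$ are at least $P/2$ entrywise, hence ergodic. Let $\rho^\pi$ be the occupancy of $\pi$. Let $H$ solve the vector Poisson equation
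$$H(s)=\mathbb E_\pi[\mathbf e_{s,a}-\rho^\pi+H(s')\mid s],$$
normalized to vanish at a fixed state. Both $\rho^\pi$ and $H$ solve nonsingular linear systems. By compactness, they are bounded and Lipschitz in the policy and in the kernel near $P$. State marginals are bounded below, so the policy is Lipschitz in its occupancy.

While $\pi$ is played, $\Xi_k=M_k+O(1)$, where $M$ is a martingale with bounded increments
$$\xi_\tau=\mathbf e_{s_\tau,a_\tau}-\rho^\pi+H(s_{\tau+1})-H(s_\tau).$$
Thus $\mathbb E\Xi_k=O(1)$ and $\mathbb E|\Xi_k|=O(\sqrt k)$.

The variance $\sigma^2=\sigma^2(\rho^\pi)$ is the stationary mean of $v(s)=\mathbb E[(\gamma\cdot\xi_\tau)^2\mid s_\tau=s]$. It is jointly continuous in the policy, the kernel and $\gamma$. Let $\chi$ solve $v+P_\pi\chi-\chi=\sigma^2$, normalized in the same way. Summing this equation gives $\mathbb E(\gamma\cdot M_k)^2=k\sigma^2+O(1)$. For $|u|\le1$, Taylor expansion gives
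$$\mathbb E\big[e^{u\gamma\cdot\xi_\tau+u^2(\chi(s_{\tau+1})-\chi(s_\tau))/2}\,\big|\,s_\tau\big]=e^{u^2\sigma^2/2+O(|u|^3)}.$$
Iterating, we obtain, uniformly in the policy and the initial state,
$$\log\mathbb Ee^{u\gamma\cdot\Xi_k}=\tfrac12ku^2\sigma^2+O(k|u|^3+|u|).\tag{6}$$

Next, let $\nu\ge0$ have positive state marginals, and let $\pi$ be proportional to $\nu$. Then
$$|\nu-\ell\rho^\pi|\le C\big(|\partial_P\nu|+|\mathbf 1\cdot\nu-\ell|\big).\tag{7}$$
Indeed, irreducibility makes $m\mapsto(m-mP_\pi,\mathbf 1\cdot m)$ injective, uniformly in $\pi$ by compactness. Apply this map to the state marginals of $\nu-\ell\rho^\pi$.

### A.2 Positive variance

Suppose $\sigma(x)=0$. With $h=\gamma\cdot H$, we have $\gamma(s,a)-\gamma\cdot x=h(s)-h(s')$ whenever $x(s,a)P(s'|s,a)>0$. If the support of $x$ contains $I$, this makes $\gamma$ constant on $\Phi$, contradicting (b). Hence $\sigma_*>0$. By compactness, $\sigma$ is bounded below on occupancies that are bounded below on $I$.

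If all transitions are positive, $x\in\mathcal Z$ and $\sigma(x)=0$, then $h$ is constant and $\gamma$ vanishes on the support of $x$. So $\underline\sigma=0$ would force $\gamma=0$ on $I$, again contradicting (b).

### A.3 Sensitivity

**Lemma A.1.** For $(P',\epsilon)$ near $(P,0)$, problem (1) has a unique solution. It has support $I$, satisfies $G=-\epsilon$, and is a Lipschitz function of $\epsilon$ and the rows of $P'$ indexed by $I$.

*Proof.* On $\mathbb R^I$, impose $S-1$ flow equations, unit mass and $G=-\epsilon$. The first $S$ constraint gradients are independent, because $I$ contains a deterministic irreducible policy. The last is independent of them by (b). Together with (c), this makes the Jacobian of the Lagrange system nonsingular.

The implicit function theorem gives a $C^1$ solution and multipliers. By continuity, its coordinates on $I$ and the multiplier of $G$ remain positive. So do the reduced costs off $I$, which at $(P,0)$ are the entries of $\Delta$ constructed in Appendix B. The solution thus satisfies the KKT conditions of the convex problem (1).

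Any other optimum must also be supported in $I$ and have $G=-\epsilon$. Condition (c) persists by continuity and excludes a segment of optima. ∎

## Appendix B: Regret Breakdown

**Proof of Lemma 5.1.** Since $\min_{\mathcal X}\theta\cdot x=0$, linear programming duality gives $h$ with
$$\Delta(s,a):=\theta(s,a)+\sum_{s'}P(s'|s,a)h(s')-h(s)\ge0.$$
On $\mathcal X$ we have $\Delta\cdot x=\theta\cdot x$, so $\Delta=0$ on $I$. Suppose $\Delta(s,a)=0$ for a pair outside $I$. The policy that plays $a$ at $s$ and is optimal elsewhere would then contradict (a).

By definition,
$$TF(\rho^*)-F(N_T)=\mu B_T+\theta\cdot N_T+Q(N_T).$$
Telescoping gives $\mathbb E(\Delta-\theta)\cdot N_T=O(1)$, which proves (4). Finally,
$$Q(x)=[\nabla F(\rho^*)\cdot x-F(x)]+\mu[G(x)-\gamma\cdot x].$$
Both brackets are nonnegative, and the second equals $Y_t-B_t$ at $x=N_t$. The upper bound on $Q$ follows from Taylor's theorem and homogeneity. ∎

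**Proof of Lemma 5.2.** Since $|B_T|\le CT$ and $p>1$, we have $\mathbb EY_T^-\le\mathbb EB_T^-=o(1)$. Lemma 5.1 now gives the first claim. It also gives $\mathbb EQ(N_T)\le R:=\mathcal R(T)+C_0$, where we choose $C_0$ so that $R\ge1$.

Consider $v\mapsto Q(\rho^*+v)+\operatorname{dist}(v,V)^2$, with Euclidean distance. This function is convex, with zero value and gradient at $0$. Its Hessian there is positive definite by (c). It is therefore at least $c|v|^2$ near $0$ and, by convexity, whenever $\rho^*+v$ is a probability vector.

Take $v=N_T/T-\rho^*$. The linear equations defining $V$ give
$$T\operatorname{dist}(v,V)\le C\big(\Delta\cdot N_T+|Y_T|+|\partial_PN_T|\big).$$
The vector $\partial_PN_T$ is a martingale with bounded increments, plus $O(1)$. Since $1\le R\le CT$,
$$\mathbb E|v|\le C\big(\sqrt{R/T}+R/T+T^{-1/2}\big)\le C\sqrt{R/T}.\qquad∎$$

## Appendix C: Lower Bounds

Both proofs use the continuous function $\psi(x)=\Delta\cdot x+|\gamma\cdot x|$. On $\mathcal X$, it vanishes exactly on $\mathcal Z$.

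### C.1 Proof of Theorem 5.4(a)

Fix $\zeta\in(0,1)$. Let $m=\lceil J(T)/\zeta\rceil$, and let $k$ be the largest even integer at most $T/m$. Then $k\to\infty$, $mk\sim T$ and, since $J\ge1$,
$$k\ge(1-o(1))\frac{\zeta}{1+\zeta}\,\frac T{J(T)}.\tag{8}$$
To bound $\liminf\overline{\mathcal R}/\sqrt k$ from below, we may assume $\overline{\mathcal R}=O(\sqrt k)$.

Choose $t$ uniformly from $\{T,T+k,\dots,T+(m-1)k\}$, independently of the trajectory. Let $W$ be the event that steps $t+1,\dots,t+k$ lie in one epoch. Then $\mathbb P(W^c)\le\zeta$. Let $x$ be the occupancy of the policy used at step $t+1$. Using the same randomness, construct a *frozen* trajectory that keeps this policy for $k$ steps. The two trajectories agree on $W$.

**The frozen policy is noisy.** Appendix A.1 gives
$$\mathbb E\big[|N_{t+k}-N_t-kx|\mathbf 1_W\big]=O(\sqrt k).$$
Lemma 5.2 then gives $\mathbb E[\psi(x)\mathbf 1_W]\to0$, so $\mathbb E[\operatorname{dist}(x,\mathcal Z)\mathbf 1_W]\to0$. The same lemma gives
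$$\frac{\mathbb E[N_{t+k}-N_t]}k=\frac{\mathbb E[N_{T+mk}-N_T]}{mk}\to\rho^*.$$
Hence $|\mathbb E[x\mathbf 1_W]-\rho^*|\le\zeta+o(1)$.

The convex envelope of $\sigma$ on $\mathcal Z$ has a supporting functional at the relative interior point $\rho^*$. Thus some $\beta$ satisfies $\beta\cdot z\le\sigma(z)$ on $\mathcal Z$ and $\beta\cdot\rho^*=\underline\sigma$. It follows that
$$\mathbb E[\sigma(x)\mathbf 1_W]\ge\underline\sigma-\zeta\|\beta\|_\infty-o(1).\tag{9}$$

**Noise forces a reserve.** On the frozen trajectory, put $D=Y_t+Y_{t+k}-2Y_{t+k/2}$. The drift cancels in $D$. Apply (6) to both halves of the window. Given the past, the moment generating function of $D/\sqrt k$ approaches that of $\mathcal N(0,\sigma^2(x))$, uniformly in the policy and state. Hence
$$\mathbb E[D^+\mid\text{past}]=\sqrt k\Big(\frac{\sigma(x)}{\sqrt{2\pi}}+o(1)\Big),\qquad \mathbb E[(D^+)^2\mid\text{past}]=k\Big(\frac{\sigma^2(x)}2+o(1)\Big).$$

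Let $\sigma_1=\max_{\mathcal Z}\sigma$ and fix $\eta>0$. The event $W'=\{\sigma(x)\le\sigma_1+\eta\}$ is determined by the past, and $\mathbb P(W\setminus W')\to0$. By Cauchy–Schwarz,
$$\mathbb E[D^+\mathbf 1_W]\ge\mathbb E[D^+\mathbf 1_{W'}]-\sqrt{\zeta\,\mathbb E[(D^+)^2\mathbf 1_{W'}]}.$$
On $W$, the real trajectory satisfies $D^+\le|Y_t|+|Y_{t+k}|+2Y^-_{t+k/2}$. By Lemma 5.2, the left side above is at most $2\overline{\mathcal R}/\mu+O(1)$. Using (9) and letting $\eta\to0$,
$$\liminf\frac{\overline{\mathcal R}}{\sqrt k}\ge\frac\mu2\Big(\frac{\underline\sigma-\zeta\|\beta\|_\infty}{\sqrt{2\pi}}-\sigma_1\sqrt{\zeta/2}\Big).$$
This is positive for small $\zeta$, and (8) gives the claim.

If $\mathcal Z=\{\rho^*\}$, take $\beta=\sigma_*\mathbf 1$ and $\zeta=1/16$. The bracket exceeds $0.19\sigma_*$, and $0.19/(2\sqrt{17})>1/50$. ∎

### C.2 The lower bounds in Theorem 5.5

Assume $K=\limsup\mathcal R(T)/w(T)$ is finite. Let $x_e$ be the occupancy played in epoch $e$. Put $w_e=w(t_e)$ and $m_e=Y_{t_e}-\ell_e\gamma\cdot x_e$, so that
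$$Y_{t_{e+1}}=m_e-\gamma\cdot\Xi_{\ell_e}.$$

We use the following case of the Gärtner–Ellis theorem (Dembo and Zeitouni, Theorem 2.3.6). Suppose $a_j\to\infty$ and $a_j^{-1}\log\mathbb Ee^{a_juX_j}\to u^2\sigma^2/2$ for all real $u$, with $\sigma>0$. Then, for $z\ge0$,
$$\liminf a_j^{-1}\log\mathbb P(X_j>z)\ge-z^2/(2\sigma^2).$$

Fix $0<\eta<\sigma_{\max}:=\max_{\mathcal X}\sigma$, and choose $p'$ with $p(1-\eta/\sigma_{\max})^2<p'<p$. For large $e$, every initial state and every policy with $\sigma\ge\eta$ satisfy
$$\mathbb P\big(\gamma\cdot\Xi_{\ell_e}>(\sigma-\eta)w_e\big)\ge t_e^{-p'}.$$
Otherwise, take a sequence of counterexamples along which $\sigma$ converges. By (6), the quoted theorem applies with $a=\log t_e$ and $X=\gamma\cdot\Xi_{\ell_e}/\sqrt{\ell_ea}$, and gives a contradiction.

On the event $\{m_e^+\le(\sigma(x_e)-\eta)w_e\}$, a violation at $t_{e+1}$ thus has conditional probability at least $t_e^{-p'}$. Safety forces this event to have vanishing probability. Therefore
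$$\mathbb E|Y_{t_{e+1}}|\ge\mathbb Em_e^+-O(\sqrt{\ell_e})\ge w_e\big(\mathbb E\sigma(x_e)-\eta-o(1)\big).$$
Applying Lemma 5.2 and letting $\eta\to0$,
$$K\ge\mu\limsup_e\mathbb E\sigma(x_e).\tag{10}$$
This proves the claim about convergent algorithms.

**The envelope bound.** Lemma 5.2, applied at both ends of epoch $e$, gives $\mathbb E\psi(x_e)=O(w_e/\ell_e)\to0$. Average the laws of $x_1,\dots,x_e$ with weights $\ell_j/t_{e+1}$. Every weak limit of these averages is supported on $\mathcal Z$. Their means equal $\mathbb EN_{t_{e+1}}/t_{e+1}+O(e/t_{e+1})$, which tends to $\rho^*$ by Lemma 5.2. So $\sigma$ has integral at least $\underline\sigma$ under every limit, and (10) gives $K\ge\mu\underline\sigma$.

**The case $\alpha>2/3$.** The second bound of Lemma 5.2, applied at both ends of the epoch, gives
$$\mathbb E|x_e-\rho^*|\le C\frac{\sqrt{t_ew_e}}{\ell_e}=t_e^{1/2-3\alpha/4+o(1)}\to0.$$
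Hence (10) gives $K\ge\mu\sigma_*$. ∎

## Appendix D: Proof of Lemma 5.3

Write $w=w(T)$. For the triggered rule, regard each epoch as a block.

### D.1 Concentration

Under any behavior, each state is reached within $S$ steps with probability bounded below. To see this, start with the target state and repeatedly add every state from which all actions can enter the current set. If this process stopped early, the remaining states would be closed under some deterministic policy, contradicting ergodicity.

Let $\mathcal G$ be the event that the following hold on every interval within $[1,4T]$. Here $k$ is the interval's length and $m(\cdot)$ counts visits in it.

- **(G1)** For each pair, the sum of $\mathbf e_{s_{\tau+1}}-P(\cdot|s,a)$ over its visits has norm at most $C\sqrt{m(s,a)\log T}$.
- **(G2)** $|\sum\xi_\tau|\le C\sqrt{k\log T}$, where each $\xi_\tau$ uses the policy in force.
- **(G3)** $m(s)\ge ck-C\log T$. Also $\Pi/2-C\log T\le m(s,a)\le2\Pi+C\log T$, where $\Pi$ sums the probabilities of playing $a$ over the visits to $s$.

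For (G1), apply Hoeffding's inequality to the i.i.d. successors of each pair. For (G2), apply Azuma's inequality. For (G3), apply the multiplicative Chernoff bounds for adapted indicators. A union bound gives $\mathbb P(\mathcal G^c)\le T^{-p-2}$ for large $C$. We work on $\mathcal G$ from now on.

### D.2 Estimation

Put $T_0=T^{\alpha/4}$. Up to time $t$, every action has probability at least $t^{\alpha/4-1}/A$. For $t\ge T_0$, (G3) gives $N_t(s,a)\ge ct^{\alpha/4}$, and (G1) gives $\hat P_t=P+o(1)$. Lemma A.1 therefore applies to every instance of (1) solved after $T_0$.

After step $3T_0$, each baseline has support $I$ and is bounded below there. The vector $\ell y+\lambda z$ lies between $\ell y/2$ and $3\ell y/2$. At step $\tau$, actions in $I$ thus have probability at least $c$, and other actions have probability at most $C\tau^{\alpha/4-1}$. For $t\ge T^{3/4}/2$, (G3) yields
$$N_t(s,a)\ge ct\ \text{ on }I,\qquad N_t(I^c)\le CT^{\alpha/4}=o(\sqrt L).\tag{11}$$

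Put $\varepsilon_t=\sqrt{\log T/t}$. On the rows in $I$, (G1) gives
$$|\hat P_t-P|\le C\varepsilon_t,\qquad|\hat P_{t+k}-\hat P_t|\le C\sqrt{k\log T}/t\quad(k\le t).\tag{12}$$
For the second bound, write the change in a row as the sum of $\mathbf e_{s_{\tau+1}}-\hat P_t(\cdot|s,a)$ over new visits, divided by $N_{t+k}(s,a)$.

Now consider an epoch starting at $t\in[T^{3/4},3T]$. By Lemma A.1, $\hat\rho$ and $\bar\rho$ are within $C\varepsilon_t$ of $\rho^*$, and $|\hat\gamma-\gamma|\le C\varepsilon_t$. Since $0<\alpha<1$,
$$\ell\varepsilon_t=o(\sqrt L),\qquad \ell\ge T^{9\alpha/16},\qquad w=o(\ell).\tag{13}$$

### D.3 One epoch

The deficit has mass zero, and $|Z-z|=o(\sqrt L)$ by (11). The vectors $\ell y$ and $\omega$ are supported on $I$, have norm $O(\ell)$, and are flows of the planning kernel. Their residuals under $P$ and $\hat P_t$ are therefore $O(\ell\varepsilon_t)$.

By (2), it follows that $|\partial_{\hat P_t}z|=o(\sqrt L)$. Since $|\lambda z|\le\ell$, the vector $\nu=\ell y+\lambda z$ satisfies
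$$|\partial_P\nu|+|\mathbf 1\cdot\nu-\ell|=o(\sqrt L).$$
Exploration changes $\ell x$ by $O(\ell t^{\alpha/4-1})=o(\sqrt L)$. Thus (7) gives
$$\ell x=\ell y+\lambda Z+o(\sqrt L),$$
$$N_{t+k}=N_t+ky+\frac{\lambda k}\ell Z+\Xi_k+o(\sqrt L).\tag{14}$$

Suppose the epoch ends after $k$ steps, and mark the next epoch's quantities by primes. Then
$$Z'=\Big(1-\frac{\lambda k}\ell\Big)Z+t(\hat\rho'-\hat\rho)+k(\hat\rho'-\bar\rho)+[\omega'-\omega-k(y-\bar\rho)]-\Xi_k+o(\sqrt L).$$
The second term is $O(w)$ by (12), Lemma A.1 and $b,b'=O(w)$. The third is $O(\ell\varepsilon_t)$. The bracket vanishes except under the scheduled rule with $n\ge2$. In that case $k=\ell$ and $\alpha\le2/3$, so the bracket is
$$O(\ell'-\ell)=O(1+\ell^2/t)=O(\sqrt L).$$
Using (G2), we obtain a constant $C_1$ such that
$$|Z'|\le(1-\lambda k/\ell)|Z|+C_1w.\tag{15}$$

### D.4 The deficit becomes small

If $\lambda<1$, then $\lambda|Z|\ge c\ell$. By (13) and (15), a completed epoch with $\lambda<1$ lowers $|Z|$ by at least $c\ell/2$. A completed epoch with $\lambda=1$ leaves $|Z'|\le C_1w$. Also, $|Z|\le2C_1w$ forces $\lambda=1$.

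At any time $O(T^{3/4})$, we have $|Z|=O(T^{3/4})$. The scheduled rule therefore reaches $\lambda=1$ by time $O(T^{3/4})$ and keeps it.

For the triggered rule, start at the first short epoch after $T^{3/4}$. Epochs stay short until one has $\lambda=1$, which again happens by time $O(T^{3/4})$. The following long epoch starts with $|Z|\le C_1w$ and leaves $|Z'|\le2C_1w$. The next short epoch restores the bound $C_1w$. From then on, the two types alternate and $\lambda=1$.

### D.5 Conclusions

For $t\ge T/4$, we now have $|Z|=O(w)$, so $x=y+o(1)$. Claim 1 follows from Appendices A.1 and A.2.

By (14), $N_{t+k}=t\hat\rho+\omega+ky+O(w)$. Its distance from $(t+k)\rho^*$ is $O(\sqrt{T\log T})$, with an additional $O(L)$ when $n\ge2$. In the latter case $L^2/T\le\sqrt L$. Lemma 5.1 and (11) give claim 2.

Finally, $\hat\gamma\cdot y=G(\bar\rho)=0$ and $\hat\gamma\cdot\omega=0$. So $\ell\gamma\cdot y$ and $\gamma\cdot\omega$ are $O(\ell\varepsilon_t)$. Also
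$$t\gamma\cdot\hat\rho=tG(\hat\rho)+O(t\varepsilon_t^2)=-b+O(\log T).$$
Hence $\gamma\cdot Z=Y_t-b+o(\sqrt L)$. Applying $-\gamma$ to (14) proves (5). ∎

## Appendix E: Bounding Regret and Constraint Violations

Every term in (4) is $O(T)$ pathwise, so $\mathcal G^c$ contributes $o(1)$ to the regret.

### E.1 Proof of Theorem 5.4(b)

On $\mathcal G$, we have $b=(4\sigma_*+o(1))t^{\alpha/2}$ and $B=Y+O(\log T)$. Consecutive targets differ by $o(\sqrt L)$.

In a short epoch, (G2) gives $|\Xi_k|=o(\sqrt L)$. By (5), the reserve moves linearly to $b$, up to $o(\sqrt L)$. In the following long epoch,
$$B_{t+k}=b-\gamma\cdot M_k+o(\sqrt L).$$
The reserve has bounded increments, so the stopping rule ensures $|B-b|\le b/2+o(\sqrt L)$ in both types of epoch. Thus
$$0<B_T\le(6\sigma_*+o(1))\sqrt L\quad\text{on }\mathcal G.$$
The rule does not depend on $p$, so it is $p$-safe for every $p$. Equation (4) and Lemma 5.3 give the regret bound.

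Call a long epoch *noisy* if $\sigma(x)\le1.01\sigma_*$ and $|\gamma\cdot M_k|\ge1.9\sigma_*\sqrt\ell$ at one of its steps. By Doob's inequality, this has conditional probability at most $(1.01/1.9)^2+o(1)\le0.3$. On $\mathcal G$, every long epoch that ends early is noisy.

Let $E_{\rm long}$ count the long epochs starting in $[T,2T]$. At most $T/L+1$ of them are completed. Therefore
$$\mathbb EE_{\rm long}\le T/L+1+0.3\,\mathbb EE_{\rm long}+o(1).$$
The two types alternate on $\mathcal G$, so $J(T)\le2\mathbb EE_{\rm long}+O(1)\le3T^{1-\alpha}$. The last claim follows from $6\sqrt2\sqrt3<15$. ∎

### E.2 The upper bounds in Theorem 5.5

Write $T=t_e+k$ with $1\le k\le\ell_e$. Put $u=k/\ell_e$ and
$$X=(1-u)\,\gamma\cdot\Xi^{(e-1)}_{\ell_{e-1}}+\gamma\cdot\Xi^{(e)}_k,$$
where superscripts indicate epochs. Applying (5) to epochs $e-1$ and $e$ gives, on $\mathcal G$,
$$B_T=\big((1-u)\kappa_{e-1}+u\kappa_e\big)w-X+o(w).\tag{16}$$

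**Safety.** On $\mathcal G$,
$$\kappa_e\ge\sigma(x_e)-o(1),\qquad\kappa_{e-1}\ge\max\{\sigma(x_{e-1}),\sigma(x_e)\}-o(1).$$
For $n=1$, all these quantities tend to $\sigma_*$. For $n\ge2$, either the two epochs share a baseline or epoch $e-1$ uses $\max\hat\sigma$.

Fix a small $\eta>0$. Round $\max\{\sigma(x_{e-1}),\sigma(x_e)\}$ and $\sigma(x_e)$ up to multiples $\varsigma_1\ge\varsigma_2\ge c$ of $\eta$. Put $v=(1-u)^2\varsigma_1^2+u\varsigma_2^2$. Then $v$ is bounded below independently of $\eta$, and
$$\big((1-u)\varsigma_1+u\varsigma_2\big)^2\ge(1-u)^2\varsigma_1^2+(2u-u^2)\varsigma_2^2\ge v.$$
For large $T$, a violation on $\mathcal G$ therefore implies $X\ge(\sqrt v-2\eta)w$.

Now fix one of the finitely many possible pairs $(\varsigma_1,\varsigma_2)$. Let
$$\mathcal E=\{\sigma(x_{e-1})\le\varsigma_1,\ \sigma(x_e)\le\varsigma_2\}.$$
Conditioning at $t_e$ and then at $t_{e-1}$, (6) gives
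$$\mathbb E[e^{\vartheta X}\mathbf 1_{\mathcal E}]\le\exp\Big(\tfrac12\vartheta^2vL(1+o(1))+O(L\vartheta^3+\vartheta)\Big).$$
Take $\vartheta=(\sqrt v-2\eta)w/(vL)$. Markov's inequality yields
$$\mathbb P\big(X\ge(\sqrt v-2\eta)w,\ \mathcal E\big)\le T^{-p(1-C\eta)^2+o(1)}.$$
Sum over the pairs and add $\mathbb P(\mathcal G^c)$. Since $\eta$ is arbitrary, the rule is $p$-safe.

**Regret.** We have $\mathbb E|X|=O(\sqrt L)=o(w)$. By (4), (16) and Lemma 5.3,
$$\frac{\mathcal R(T)}w=\mu\,\mathbb E\big[((1-u)\kappa_{e-1}+u\kappa_e)\mathbf 1_{\mathcal G}\big]+o(1).\tag{17}$$
For $n=1$, this tends to $\mu\sigma_*$.

Now let $\alpha\le2/3$ and fix $\eta>0$. Take a finite mixture $(p_j,z_j)$ attaining $\underline\sigma$, which exists by Carathéodory's theorem. Form a list of $n$ points containing $\lfloor np_j\rfloor$ copies of each $z_j$. Fill the boundedly many remaining places with the weighted mean of the leftover mass. Then replace each point $z$ by $(1-2/n)z+2\rho^*/n$. For all large $n$, the resulting points $z^i\in\mathcal Z$ satisfy
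$$\frac1n\sum_iz^i=\rho^*,\qquad z^i\ge\frac{2\rho^*}n,\qquad\frac1n\sum_i\sigma(z^i)\le\underline\sigma+\eta.$$

Let $\hat\Pi$ be the orthogonal projection onto the analogue of $V$ defined by the planning kernel and $\hat\gamma$. The defining equations have constant rank, by the proof of Lemma A.1. So $\hat\Pi$ converges to the projection onto $V$ as the planning kernel tends to $P$. The points $\bar\rho+\hat\Pi(z^i-\rho^*)$ are then feasible for (3) and converge to $z^i$. Hence (3) has value at most $\underline\sigma+\eta+o(1)$ whenever the planning kernel meets the bound of Lemma 5.3.

This last event contains $\mathcal G$ and is determined before the block's random order is drawn. Given $U$ and the history at that time, each epoch's baseline is uniform among the $y^i$. A given epoch ends a run with probability $1/n$, by the choice of $U$. Thus, for $j\in\{e-1,e\}$,
$$\mathbb E[\kappa_j\mathbf 1_{\mathcal G}]\le\underline\sigma+\eta+\sigma_{\max}/n+o(1).$$
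Substituting in (17) gives
$$\limsup_T\frac{\mathcal R(T)}{w(T)}\le\mu\big(\underline\sigma+\eta+\sigma_{\max}/n\big).$$
Letting $n\to\infty$ and then $\eta\to0$ completes the proof. ∎
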